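# The Exact Price of Confidence in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Lieck, Ngo, and Toussaint state two guarantees for Monte-Carlo tree search (MCTS) with UCB-V at depth $D$ and branching factor $K$. After $n$ rollouts the root estimate has bias $O((KD\log n+K^D)/n)$, and the failure probability decays polynomially. These goals compete, and our first contribution is their exact trade-off. For every prescribed failure exponent we find the smallest possible coefficient of $\log n$ in the regret, and we give an anytime planner that attains it on every instance. Transitions are unknown, rewards are arbitrary bounded variables, and ties and an opposing player are allowed.

Second, we show that the bias need not be part of this trade-off. With the optimal regret coefficient unchanged, a randomized backup reduces the bias from $O(\log n/n)$ to $O(e^{-cn})$. Its asymptotic variance is that of averaging $n$ rollouts of an optimal policy.

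Lastly, we evaluate the coefficient. The order $KD\log n$ is impossible in expectation for every planner. If the best root action is unique, it is attainable almost surely, for any number of states, with a failure exponent of optimal order $DK^{1-D}$.

## Introduction

Monte-Carlo tree search evaluates actions by simulating trajectories. Since the work of Kocsis and Szepesvári (2006), its guarantees have had two parts: the average return $\widehat R_n$ should approach the optimal value $V^*$, and the recommended action should rarely be wrong. For the variance-based policy UCB-V, Theorem 5 of Lieck, Ngo, and Toussaint (2017) states

$$|\mathbb E\widehat R_n-V^*|=O\Big(\frac{KD\log n+K^D}{n}\Big),\tag{1}$$

together with polynomial decay of the failure probability at an unspecified exponent.

The two parts are linked. Confidence in a recommendation requires rollouts through inferior branches, and those rollouts bias the average. We ask for the best pair of guarantees that any planner can offer.

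The answer is a constant $C_{\alpha,\beta}$. It is the regret per unit of $\log n$ needed to have failure probability $n^{-\alpha}$ for the whole policy and $n^{-\beta}$ for the root action. Theorems 2 and 3 give matching lower and upper bounds. For one player and any $\beta>0$, they replace (1) by

$$V^*-\mathbb E\widehat R_n=(C_{1,\beta}+o(1))\frac{\log n}{n},\qquad P(\text{wrong root action})=O(n^{-\beta}),$$

with a constant that cannot be lowered. Theorem 4 adds a value estimate with exponentially small bias. Thus logarithmic regret limits the failure probability to polynomial decay but imposes no such limit on the bias.

Our planner is not UCB-V. Some change to the statement is necessary, because we show that no planner satisfies (1) with a constant depending only on gaps, variances, and the reward range. Our results are asymptotic for each fixed instance. They count rollouts, and we make no claim of computational efficiency.

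We first review earlier work, then state the guarantees, describe the value backup, and evaluate the constant. The longer proofs are in the appendices.

## Background & Related Work

### Monte-Carlo Tree Search

UCB-V is due to Audibert, Munos, and Szepesvári (2009). The argument for (1) follows that for UCT. Shah, Xie, and Xu (2022) identified a gap in the latter and proved a rate of $O(n^{-1/2})$ using polynomial bonuses. Chang (2024) obtains $O(\log n/n)$ by treating every policy as a bandit arm, as Flat UCB does in deterministic trees (Coquelin and Munos 2007). The coefficient is then a sum over all policies.

Another line of work disregards cumulative regret. BRUE (Feldman and Domshlak 2014) has exponentially small failure probability but explores throughout the search. Kaufmann and Koolen (2017) and Nameki et al. (2026) study fixed-confidence sample complexity in game trees, the latter with an exact constant for a thresholding problem.

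### Reinforcement Learning

Optimal regret constants go back to Lai and Robbins (1985) and Graves and Lai (1997). The closest earlier result is that of Dong and Ma (2023), who attain the optimal constant in a class of problems that includes episodic MDPs. They assume a unique optimal policy, regular observation densities, and a known budget. Wagenmaker and Foster (2023) give finite-time versions, which for MDPs use Gaussian rewards and transition probabilities bounded away from zero. Logarithmic bounds without exact constants are known with variance dependence (Chen et al. 2025) and for turn-based games (Dou et al. 2021).

These works minimize expected regret alone, which corresponds to the single point $\alpha=\beta=1$ of our trade-off. For bandits, Bubeck, Munos, and Stoltz (2011) showed that logarithmic expected regret rules out superpolynomially small failure probability.

We reuse several ideas:

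- The estimate–test–commit pattern is that of Lattimore and Szepesvári (2017) and Dong and Ma.
- Cumulative tracking with a likelihood-ratio test follows Garivier and Kaufmann (2016).
- Selecting the first of several correct answers follows Degenne and Koolen (2019).
- The bias correction uses the randomized telescoping sums of Rhee and Glynn (2015).

The main technical step is Lemma 2. It gives a rate at which the empirical exploration problem approaches the true one, even with ties, zero transition probabilities, and nonparametric rewards.

## Optimal Exploration for Monte-Carlo Tree Search

### Bounds and Convergence Guarantees

The following model is used throughout.

**Assumption 1.** *The tree is finite and its root $o$ is a max node. Each non-terminal node is a decision node (max or min), a chance node, or a reward node. A chance node draws one of its children. A reward node $u$ has one child and draws a reward in $[0,b_u]$, where $b_u>0$ and the $b_u$ sum to at most $b$ along each path. Draws are independent, with a fixed law at each node. The planner knows the tree and the ranges, but not the laws.*

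Chance and reward nodes are called *random*. We encode a draw at such a node as a point $X$ of a probability simplex $S_u$. For a chance node, $X$ is the vertex of the selected child. For a reward $r$, it is $(r/b_u,1-r/b_u)$. An *instance* is a family of laws $\nu=(\nu_u)$, with means $\theta^*\in\Theta=\prod_uS_u$. Simplices carry the $\ell_1$ norm, and $W$ is the corresponding 1-Wasserstein distance. We write $\wedge$ and $\vee$ for minimum and maximum, and set $0\cdot\infty=0$ and $\inf\emptyset=\infty$.

A *plan* $\pi\in\Pi$ selects a child at every decision node. Under means $\theta$, let $p^\pi_\theta(u)$ be its probability of reaching $u$, and let $J_\theta(\pi)$ be its expected return. Let $V_\theta(u)$ be the optimal (minimax) value from $u$. For a child $v$ of a decision node $v^-$, define its gap, and then the loss of a plan, by

$$\Delta_\theta(v)=|V_\theta(v^-)-V_\theta(v)|,\qquad G_\theta(\pi)=\sum_vp^\pi_\theta(v)\Delta_\theta(v).$$

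All these functions are Lipschitz and semialgebraic in $\theta$. We omit the subscript at $\theta^*$ and put $V^*=V(o)$. A plan is *optimal* if $G(\pi)=0$.

A planner chooses a plan $\pi_t$ for rollout $t$ from past observations, possibly at random, and sees the resulting path and rewards. This includes the usual tree-policies, whose statistics change only between rollouts. The regret is $\mathrm{Reg}_n=\sum_{t\le n}G(\pi_t)$. Telescoping the values along a rollout gives

$$|\mathbb E\widehat R_n-V^*|\le\mathbb E\,\mathrm{Reg}_n/n,\tag{2}$$

with equality if there are no min nodes.

After $n$ rollouts the planner recommends an *answer* $\hat y_n$, consisting of a plan and a child of the root. An answer $y=(\pi,v)$ has losses $F^1_\theta(y)=G_\theta(\pi)$ and $F^2_\theta(y)=\Delta_\theta(v)$, and is *correct* if both vanish. Fix $a_1=\alpha\ge0$ and $a_2=\beta>0$. A planner is *$(\alpha,\beta)$-reliable* if, on every instance,

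$$P(F^i(\hat y_n)>0)\le n^{-a_i+o(1)},\qquad i=1,2.$$

For $\alpha=0$ this constrains only the root action.

For a law $\mu$ at a random node, let $d(\mu,\theta)$ be the infimum of $\mathrm{KL}(\mu,\mu')$ over laws $\mu'$ of that node with mean $\theta$. Drawing an index with probabilities $X$ and applying data processing and Pinsker's inequality gives

$$d(\mu,\theta)\ge\mathrm{KL}(\mathbb E_\mu X,\theta)\ge\tfrac12|\mathbb E_\mu X-\theta|^2.\tag{3}$$

We recall the dual form of $d$. For reward nodes it is the duality of Honda and Takemura (2010), applied on either side of the mean. For chance nodes it is Gibbs' inequality.

**Theorem 1** (known). *If $\theta_j=0<\mathbb E_\mu X_j$ for some $j$, then $d(\mu,\theta)=\infty$. Otherwise*

$$d(\mu,\theta)=\max_{\lambda\in S_u}\mathbb E_\mu\log\sum_{j:\theta_j>0}\lambda_jX_j/\theta_j.$$

We can now define the constant. A node is *reachable* if some plan visits it with positive probability. Let $\mathcal P$ be the set of nodes that some optimal plan visits with positive probability. These can be sampled without regret, so the relevant alternatives lie in

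$$\Theta^*=\{\theta\in\Theta:\theta_u=\theta_u^*\text{ for all random }u\in\mathcal P\}.$$

An *allocation* $x$ assigns nonnegative weights to the suboptimal plans. Put

$$\mathrm{cost}(x)=\sum_\pi x_\pi G(\pi),\qquad n_u(x)=\sum_\pi x_\pi p^\pi(u),\qquad I(x,\theta)=\sum_{u\notin\mathcal P}n_u(x)\,d(\nu_u,\theta_u),$$

$$Z_i(y,x)=\inf\{I(x,\theta):\theta\in\Theta^*,\ F^i_\theta(y)>0\}.$$

The function $Z_i(y,\cdot)$ is monotone, positively homogeneous, and superadditive. Define

$$C(y)=\inf\{\mathrm{cost}(x):Z_1(y,x)\ge\alpha,\ Z_2(y,x)\ge\beta\},\qquad C_{\alpha,\beta}=\min_{y\text{ correct}}C(y).\tag{4}$$

Appendix I shows that $C(y)$ is finite for every correct $y$. Fix an order on the answers, and let $y^\circ=(\pi^\circ,v^\circ)$ be the first minimizer in (4).

**Theorem 2.** *For every $(\alpha,\beta)$-reliable planner, every instance, and every $c<C_{\alpha,\beta}$,*

$$P(\mathrm{Reg}_n\le c\log n)\to0.$$

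*If a planner has expected regret at most $n^{o(1)}$ and root failure probability at most $n^{-\beta+o(1)}$ on every instance, then $\liminf_n\mathbb E\,\mathrm{Reg}_n/\log n\ge C_{1,\beta}$.*

*Proof.* See Appendix II. □

Our planner works in epochs $k=1,2,\dots$ with tolerances

$$\delta_k=k^{-1/8},\qquad\eta_k=k^{-1/16},\qquad\xi_k=(\log(k+2))^{-1/2},\qquad\tau_k=\xi_k^{1/2}.$$

Given node weights $m$ and laws $\mu$, it measures the evidence for an answer by

$$Z_i^k(y;m,\mu)=\inf\Big\{\sum_um_u\,d(\mu_u,\theta_u):\theta\in\Theta,\ F^i_\theta(y)\ge\eta_k\Big\}.$$

A *uniform rollout* uses a uniformly random plan. Unvisited nodes are given an arbitrary empirical law.

---

**Algorithm 1.** Epoch $k$ has exactly $20|\Pi|\lceil e^k\rceil$ rollouts. The recommendation is the answer adopted in the last completed epoch.

1. **Scout.** Use uniform rollouts to bring the total number of scouting rollouts to $\lceil\sqrt k\rceil$. Let $\tilde\nu,\tilde\theta$ be their empirical laws and means. A plan or answer is *plausible* if its losses under $\tilde\theta$ are at most $\eta_k$.

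2. **Price.** Consider vectors $x$ with $x_\pi=k$ for plausible plans and $x_\pi\in[\xi_k,k]\cap k^{-1}\mathbb Z$ for the others. Put $\tilde m_u(x)=\sum_\pi x_\pi p^\pi_{\tilde\theta}(u)$. For each plausible answer $y$, compute
$$\tilde C(y)=\min\Big\{\sum_{\pi\text{ implausible}}x_\pi G_{\tilde\theta}(\pi):Z_i^k(y;\tilde m(x),\tilde\nu)\ge a_i,\ i=1,2\Big\}.$$
Let $y^k$ be the first answer with $\tilde C(y^k)\le\min_y\tilde C(y)+\tau_k$, and let $x^k$ be a minimizer for it. If no program is feasible, take any $y^k$ and $x^k\equiv1$.

3. **Test.** Bring the total number of test rollouts of each plan $\pi$ to
$$T^k_\pi=\Big\lceil\sum_{j\le k}(1+\tau_j)x^j_\pi\Big\rceil.$$
Let $N,\hat\nu$ be the node counts and empirical laws of all test rollouts. Adopt $y^k$ if
$$Z_i^k(y^k;N/k,\hat\nu)\ge a_i(1+k^{-1/2}),\qquad i=1,2.$$
Otherwise run $k^2$ fresh uniform rollouts and adopt an answer that is correct for their empirical means.

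4. **Correct.** Put $j_0=\lceil3\log k\rceil$, let $\pi_{(j_0-1)}$ be the adopted plan, and draw $U$ uniformly from $[0,1]$. For each level $j=j_0,\dots,k$ with $U\le e^{-2j}$, run $\lceil e^j\rceil$ fresh uniform rollouts.
   - If $\pi_{(j-1)}$ has loss at most $e^{-j/4}$ under their empirical means, set $\pi_{(j)}=\pi_{(j-1)}$ and $Y_j=0$.
   - Otherwise let $\pi_{(j)}$ be empirically optimal. Let $Y_j$ be one fresh return of $\pi_{(j)}$ minus one fresh return of $\pi_{(j-1)}$.

5. **Exploit.** Play the plan adopted in Step 3 for the rest of the epoch.

---

Since $T^k_\pi\le3k^2$, Steps 1–4 use at most $(3|\Pi|+7)e^k$ rollouts, which is at most half the epoch. Step 4 serves only the value backup.

The first lemma protects the test against wrong answers.

**Lemma 1.** *Let $N,\hat\nu$ come from at most $M$ adaptively chosen rollouts, and let $q=\sum_u\dim S_u$. Then*

$$P\Big(\sum_uN_u\,d(\hat\nu_u,\theta^*_u)\ge z\Big)\le(M+1)^qe^{-z}.$$

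*Proof.* See Appendix II. □

The second compares empirical and true evidence. Call $(m,\mu)$ *$k$-close* to an allocation $x$ if the following hold at the random nodes:

- $m_u=0$ at unreachable nodes, $m_u\ge\sqrt k$ on $\mathcal P$, and $|m_u-n_u(x)|\le\eta_k$ elsewhere.
- At reachable nodes, $W(\mu_u,\nu_u)\le\delta_k$, and $\mu_u$ is supported on the smallest face of $S_u$ that supports $\nu_u$.

**Lemma 2.** *Fix an instance and $B<\infty$, and put $A=2(\alpha+\beta)+1$. For all large $k$, every correct $y$, every allocation $x$ with entries in $[\xi_k,B]$, and every $(m,\mu)$ that is $k$-close to $x$,*

$$\big|Z_i^k(y;m,\mu)\wedge A-Z_i(y,x)\wedge A\big|\le\xi_k,\qquad i=1,2.$$

*Proof.* See Appendix II. □

We say that events indexed by $k$ have *overwhelming probability* if they fail with probability $o(k^{-r})$ for every $r$.

**Lemma 3.** *On every instance:*

*(i) The answer adopted in epoch $k$ has $F^i>0$ with probability at most $k^{O(1)}e^{-a_i(k+\sqrt k)}$.*

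*(ii) With overwhelming probability, $y^k=y^\circ$, the test succeeds, and $\sum_\pi T^k_\pi G(\pi)=(C_{\alpha,\beta}+o(1))k$, with a deterministic bound on the $o(1)$ term.*

*Proof.* See Appendix II. □

These lemmas yield the main result, which matches Theorem 2.

**Theorem 3.** *For all $\alpha\ge0$ and $\beta>0$, Algorithm 1 has the following properties on every instance.*

*(a) The recommended plan is suboptimal with probability $O(n^{-\alpha})$, and the recommended root action with probability $O(n^{-\beta})$.*

*(b) $\mathrm{Reg}_n/\log n\to C_{\alpha,\beta}$ almost surely.*

*(c) If $\alpha\ge1$, then $\mathbb E\,\mathrm{Reg}_n/\log n\to C_{\alpha,\beta}$. Hence*

$$|\mathbb E\widehat R_n-V^*|\le(C_{\alpha,\beta}+o(1))\frac{\log n}{n}.$$

*Proof.* The number $k$ of completed epochs is deterministic and equals $\log n+O(1)$. Thus Lemma 3(i) gives (a).

Step 4 executes a level with probability at most $k^{-6}$. By Lemma 3(ii) and Borel–Cantelli, almost surely all late epochs pass the test, execute no level, and exploit $\pi^\circ$. Scouting costs $O(\sqrt k)$ in total. The cost of testing up to time $n$ lies between its values after epochs $k$ and $k+1$, both of which are $(C_{\alpha,\beta}+o(1))k$. This gives (b).

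Testing always costs $O(k^2)$, so its expected cost is also $(C_{\alpha,\beta}+o(1))k$. The expected cost of the $k^2$ rollouts after a failed test is summable over $k$. Step 4 has expected cost $O(\sum_{j\ge j_0}e^{-j})=O(k^{-3})$ per epoch. Exploitation has expected cost at most $k^{O(1)}e^{k-\alpha(k+\sqrt k)}$ per epoch, which is summable for $\alpha\ge1$. Together with (2), this gives (c). □

### Value Backups

For one player, Theorem 2 limits how fast the bias of the Monte-Carlo average can vanish. A different backup avoids this limit.

At time $n$, consider the last completed epoch $k$. Let $\bar R_n$ be the average of all Step 5 returns so far that were obtained with the plan adopted in that epoch. Using that epoch's Step 4, set

$$\widehat V_n=\bar R_n+\sum_{j=j_0}^k\mathbf 1\{U\le e^{-2j}\}\,e^{2j}\,Y_j.\tag{5}$$

The estimate may fall outside $[0,b]$ and must not be clipped.

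**Theorem 4.** *On every instance there is $c>0$ such that*

$$|\mathbb E\widehat V_n-V^*|=O(e^{-cn}).$$

*If $\alpha\ge1$, then also $n\,\mathbb E(\widehat V_n-V^*)^2\to\sigma^2$, the variance of the return of the optimal plan $\pi^\circ$.*

*Proof.* See Appendix II. □

The correction rollouts are included in the regret of Theorem 3, so both theorems hold for the same run.

### Evaluating the Constant

Suppose now that there are no min nodes. An *exit* is a child $w$ of a decision node in $\mathcal P$ with $\Delta(w)>0$. For a plan $\pi$ of the subtree at $w$, let $V(w^-)-g_\pi$ and $\sigma_\pi^2$ be the mean and variance of its return from $w$. Then $g_\pi\ge\Delta(w)$.

For a random node $u$ in this subtree, let $q_u$ be the product of the chance probabilities from $w$ to $u$. Write $u\in\pi$ if the moves of $\pi$ lead to $u$. For weights $z_\pi\ge0$ put $z(u)=\sum_{\pi\ni u}z_\pi$. The cost of refuting $w$ is

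$$c(w)=\inf\Big\{\sum_\pi z_\pi g_\pi:\ \sum_uz(u)\,q_u\,d(\nu_u,\theta_u)\ge1\text{ whenever }V_\theta(w)>V(w^-)\Big\}.$$

**Proposition 1.** *With $w$ ranging over exits and $v$ over optimal root actions,*

$$C_{\alpha,\beta}=\alpha\sum_wc(w)+(\beta-\alpha)_+\min_v\sum_{w\text{ not below }v}c(w).\tag{6}$$

*Moreover,*

$$c(w)\le\sum_\pi\Big(\frac{2\sigma_\pi^2}{g_\pi}+2b\Big)\qquad\text{and}\qquad c(w)\le\frac{b^2}{2\Delta(w)}\sum_uq_u.\tag{7}$$

*Proof.* See Appendix I. □

The first bound in (7) has the variance dependence familiar from UCB-V. The second weights chance outcomes by their probabilities, so their number disappears.

Consider the tree of an MDP with horizon $D$ and $K\ge2$ actions, in which each action is followed by at most one chance node and one reward node.

**Corollary 1.** *If the best root action is unique and leads the others by at least $\Delta$, then $C_{0,\beta}\le\beta b^2K^D/\Delta$, whatever the number of states. With $\alpha=0$ and $\beta=DK^{1-D}$, Algorithm 1 therefore has failure probability $O(n^{-DK^{1-D}})$ and, almost surely,*

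$$\mathrm{Reg}_n\le\big(b^2/\Delta+o(1)\big)\,KD\log n.\tag{8}$$

*Proof.* Only the $K-1$ exits at the root contribute to (6). Each has $\sum_uq_u\le2(1+K+\dots+K^{D-1})\le2K^D/(K-1)$. Apply (7) and Theorem 3. □

## Examples

Two environments with $b=1$ show the limits of Corollary 1.

**Needle.** Transitions are deterministic, and each of the $K^D$ paths ends with one Bernoulli reward. One mean is $1/2$ and the others are $1/2-\Delta$, where $0<\Delta\le1/4$.

Raising one inferior mean to just above $1/2$ shows that its weight in $c(w)$ must be at least $1/\mathrm{kl}(1/2-\Delta,1/2)\ge1/(4\Delta^2)$. Here $\mathrm{kl}$ is the Bernoulli divergence. Hence

$$C_{0,\beta}\ge\frac{\beta K^D}{8\Delta},\qquad C_{1,1}\ge\frac{K^D-1}{4\Delta}.$$

By the first inequality, no $(0,\beta)$-reliable planner with $\beta>8DK^{1-D}$ satisfies (8). The exponent in Corollary 1 is thus optimal within a factor of 8.

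A planner with logarithmic expected regret on all instances becomes $(1,1)$-reliable by recommending its most played plan and that plan's root action (see the proof of Theorem 2). By the second inequality, the constant hidden in (1) must then grow exponentially with $D$, even when the gaps and reward variances stay fixed.

**Lottery.** Let $K=D=2$. One root action returns zero. The other leads to one of $S$ equally likely states, each offering Bernoulli rewards with means $1/2$ and $1/4$.

Each state has an exit with $c(w)\ge1$, so $C_{1,\beta}\ge S$. Corollary 1 gives $C_{0,\beta}\le8\beta$. Logarithmic regret in expectation must therefore pay for the number of states, while confidence in the root action need not.

## Conclusion

We determined the optimal trade-off between regret and polynomial failure probability on every finite stochastic search tree with bounded rewards. The planner that attains it also estimates the root value with exponentially small bias. The order $KD\log n$ fails in expectation, but holds almost surely with a failure exponent of optimal order. We leave open whether an index policy as simple as UCB-V can attain $C_{\alpha,\beta}$, and whether the remainder can be made polynomial in the size of the tree.

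## Appendix I: Derivation of Bounds on the Constant

*Proof.* (Finiteness of $C(y)$) Suppose $\theta\in\Theta^*$ is within $\epsilon$ of $\theta^*$ at all reachable random nodes. Backward induction gives $|V_\theta-V|=O(\epsilon)$ at reachable nodes. For small $\epsilon$, every positive-gap move from a node $u\in\mathcal P$ thus remains strictly worse than $V(u)$ for the player at $u$. A second backward induction gives $V_\theta=V$ on $\mathcal P$, so correct answers remain correct under $\theta$.

Every $\theta$ in the definition of $Z_i$ therefore differs from $\theta^*$ by more than $\epsilon$ at some reachable $u\notin\mathcal P$. A suboptimal plan reaches this node. By (3), a large multiple of the all-ones allocation is feasible. □

*Proof.* (Proposition 1) For $\theta\in\Theta^*$, call an exit $w$ *violated* if $V_\theta(w)>V(w^-)$. By backward induction, $V_\theta\ge V$ on $\mathcal P$, with strict inequality exactly at the nodes above a violated exit.

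For a correct answer $(\pi,v)$ it follows that $G_\theta(\pi)>0$ if and only if some exit is violated. Also, $\Delta_\theta(v)>0$ requires a violated exit that is not below $v$. Conversely, violating one such exit and changing nothing outside its subtree gives $\Delta_\theta(v)>0$.

The exit subtrees are disjoint and contain all reachable nodes outside $\mathcal P$. An allocation induces weights $z$ in each of them: a plan $\pi$ contributes $x_\pi p^\pi(w)$ to its restriction. Both $\mathrm{cost}$ and $I$ are sums of the corresponding subtree quantities. Every family of weights arises in this way, from plans that lead to one exit and use zero-gap moves elsewhere. The program thus separates over exits, with required evidence $\alpha$ below $v$ and $\alpha\vee\beta$ elsewhere. This is (6).

*The variance bound.* Let $R\in[0,b]$ have mean $t-g$ and variance $\sigma^2$ under $\mu$, and mean at least $t$ under $\mu'$, where $g>0$. Put $h=b-t$ and $\lambda=g/(\sigma^2+g^2+hg)$. The positive variable $1+\lambda(t-R)$ has $\mu'$-mean at most one. Use the variational formula for KL and the inequality $\log(1+s)\ge s-s^2/(2(1-\lambda h))$, valid for $s\ge-\lambda h$, to get

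$$\mathrm{KL}(\mu,\mu')\ge\lambda g-\frac{\lambda^2(\sigma^2+g^2)}{2(1-\lambda h)}=\frac{\lambda g}{2}\ge\frac{g^2}{2\sigma^2+2bg}.$$

If $\theta$ violates $w$, some plan $\pi$ of the subtree gains more than $g_\pi$ in mean return. The chain rule and data processing give

$$\sum_{u\in\pi}q_u\,d(\nu_u,\theta_u)\ge\frac{g_\pi^2}{2\sigma_\pi^2+2bg_\pi}.$$

So the weights $z_\pi=(2\sigma_\pi^2+2bg_\pi)/g_\pi^2$ are feasible, which proves the first bound.

*The probability-weighted bound.* We use a logarithmic barrier, as in the exploration designs of Agarwal et al. (2014). Discard nodes with $q_u=0$, put $\omega=2\Delta(w)/b^2$, and maximize

$$\sum_uq_u\log z(u)-\omega\sum_\pi z_\pi g_\pi$$

over $z\ge0$. A maximizer exists because all $g_\pi$ are positive. Differentiating in each coordinate, and along the ray through the maximizer, gives

$$\sum_{u\in\pi}\frac{q_u}{z(u)}\le\omega g_\pi,\qquad\omega\sum_\pi z_\pi g_\pi=\sum_uq_u.$$

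Let $\theta$ violate $w$, and let $\pi$ gain more than $g_\pi$. Expand the gain node by node, using the true reach probabilities and the continuation values of $\pi$ under $\theta$, which lie in $[0,b]$. With (3), this gives

$$g_\pi\le\frac b2\sum_{u\in\pi}q_u|\theta_u-\theta_u^*|\le b\sum_{u\in\pi}q_u\sqrt{d(\nu_u,\theta_u)/2}.$$

By Cauchy–Schwarz,

$$g_\pi^2\le\frac{b^2}{2}\,\omega g_\pi\sum_uz(u)\,q_u\,d(\nu_u,\theta_u).$$

The last sum is therefore at least $g_\pi/\Delta(w)\ge1$. So $z$ is feasible, and its cost is $\sum_uq_u/\omega$. □

## Appendix II: Proofs for Lemmas 1–3 and Theorems 2 and 4

Constants may depend on the tree, the instance, $\alpha$, and $\beta$.

*Proof.* (Theorem 2) We may assume $c\ge0$. If $\alpha=0$, replace the recommended plan by a fixed plan that is optimal for $\nu$; this preserves reliability. In all cases $\hat y_n$ is then correct with probability tending to one.

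Fix a correct $y$. The allocations of cost at most $c$ form a compact set. Each is strictly smaller, in every coordinate, than some allocation $x$ of cost below $C_{\alpha,\beta}$. By compactness, finitely many such $x$ suffice. It is therefore enough to prove $P(E_n)\to0$ for each of them, where

$$E_n=\{\hat y_n=y,\text{ and each suboptimal }\pi\text{ was played at most }x_\pi\log n\text{ times}\}.$$

Since $x$ is infeasible for $y$, there are $i$ and $\theta\in\Theta^*$ with $F^i_\theta(y)>0$ and $I(x,\theta)<a_i$. Choose a number $a'$ and an instance $\nu'$ with means $\theta$, equal to $\nu$ on $\mathcal P$, such that

$$\sum_{u\notin\mathcal P}n_u(x)\,\mathrm{KL}(\nu_u,\nu'_u)<a'<a_i.$$

Draw in advance an independent sequence of rollouts for each plan. The log-likelihood ratio of $\nu$ against $\nu'$ is zero for a rollout of an optimal plan. For a suboptimal $\pi$ it is integrable, with mean $L_\pi=\sum_up^\pi(u)\mathrm{KL}(\nu_u,\nu'_u)\ge0$.

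By the strong law, the largest partial sum of these ratios among the first $x_\pi\log n$ rollouts is at most $(x_\pi L_\pi+o(1))\log n$. Since $\sum_\pi x_\pi L_\pi<a'$, the total ratio $\Lambda_n$ satisfies $P(E_n,\Lambda_n>a'\log n)\to0$. Changing measure gives

$$P(E_n)\le o(1)+n^{a'}P_{\nu'}(\hat y_n=y)\le o(1)+n^{a'-a_i+o(1)}\to0.$$

For the second claim, let the planner recommend its most played plan. If that plan is suboptimal, $\mathrm{Reg}_n$ is at least a constant times $n$. By Markov's inequality this has probability at most $n^{-1+o(1)}$. The planner is thus $(1,\beta)$-reliable, and the first claim applies. □

*Proof.* (Lemma 1) We use the portfolio mixture of Cover and Ordentlich (1996); Agrawal, Koolen, and Juneja (2021) apply such mixtures to $d$. For the draws $X_1,\dots,X_{N_u}$ at $u$, put

$$f_u(\lambda)=\prod_l\sum_{j:\theta^*_{uj}>0}\lambda_jX_{lj}/\theta^*_{uj}.$$

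Let $\bar f_u$ be its average over the uniform law on $S_u$. Each new factor has conditional mean at most one. Hence $\prod_u\bar f_u$ is a nonnegative supermartingale starting at one.

The polynomial $f_u$ is homogeneous of degree $N_u$ with nonnegative coefficients. Let $s=\dim S_u$. Each monomial $\lambda^a$ is at most $a!/N_u!$, where $a!=\prod_ja_j!$, and its average is $a!\,s!/(N_u+s)!$. By Theorem 1,

$$e^{N_ud(\hat\nu_u,\theta_u^*)}=\max_\lambda f_u(\lambda)\le(N_u+1)^s\bar f_u.$$

Multiply over $u$ and apply Ville's inequality. □

*Proof.* (Lemma 2) There are four steps.

*Step 1: continuity at one node.* Fix a law $\nu_u$ and let $H=\{j:\theta^*_{uj}>0\}$. We claim that there is $c$ such that

$$|d(\mu,\theta')\wedge R-d(\nu_u,\theta)\wedge R|\le e^{cR}\sqrt\delta\tag{9}$$

whenever $R\ge1$, $\mu$ is supported on the face spanned by $H$, $W(\mu,\nu_u)\le\delta$, and $|\theta-\theta'|\le\delta$.

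Put $\rho=e^{-c_0R}$, with $c_0$ large. We may assume $\delta\le\rho/2$, since otherwise the right side of (9) exceeds $R$ for a suitable $c$. Both laws then give coordinate $j\in H$ a mean of at least $\theta^*_{uj}/2$.

If $\theta_j\le\rho$ for some $j\in H$, then $\theta'_j\le2\rho$. By (3), both divergences are at least

$$\tfrac12\theta^*_{uj}\log\frac1{2\rho}-\log(1+\dim S_u)\ge R,$$

and (9) holds.

Otherwise $\theta_j>\rho$ and $\theta'_j>\rho/2$ on $H$, and we use Theorem 1 with $\lambda$ supported on $H$. Replacing $\theta'$ by $\theta$ changes the objective by at most $2\delta/\rho$. Mixing $\lambda$ with the uniform vector on $H$, at weight $\sqrt\delta\le1/2$, lowers it by at most $2\sqrt\delta$.

After mixing, the argument of the logarithm is at least $\sqrt\delta/|H|$ and is $1/\rho$-Lipschitz in $X$. Exchanging the two laws therefore changes the objective by at most $|H|\sqrt\delta/\rho$. Adding the three errors proves (9).

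*Step 2: continuity of the sums.* Fix $\kappa>0$, and suppose $|\theta_u-\theta'_u|\le k^{-\kappa}$ outside $\mathcal P$. We claim that, for large $k$ and uniformly in $\theta,\theta'$,

$$\Big|\Big(\sum_{u\notin\mathcal P}m_u\,d(\mu_u,\theta'_u)\Big)\wedge A-I(x,\theta)\wedge A\Big|\le\xi_k.\tag{10}$$

Unreachable nodes contribute nothing. Let $p_0$ be the least positive value of $p^\pi(u)$. At reachable nodes outside $\mathcal P$, both $m_u$ and $n_u(x)$ are bounded above and are at least $p_0\xi_k/2$. Truncating every divergence at

$$R=\frac{2A}{p_0\xi_k}=O(\sqrt{\log k})$$

therefore leaves both expressions in (10) unchanged. By (9), they differ by

$$O\big(e^{cR}(\delta_k\vee k^{-\kappa})^{1/2}+R\eta_k\big).$$

Since $e^{cR}=k^{o(1)}$, this is $o(\xi_k)$.

*Step 3: the lower bound on $Z_i^k$.* Let $F^i_\theta(y)\ge\eta_k$. If $|\theta_u-\theta_u^*|>2\delta_k$ for some $u\in\mathcal P$, then (3) gives $m_ud(\mu_u,\theta_u)\ge k^{1/4}/2\ge A$.

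Otherwise reset $\theta$ to $\theta^*$ on $\mathcal P$. The result lies in $\Theta^*$ and has $F^i\ge\eta_k-O(\delta_k)>0$, so its value of $I$ is at least $Z_i(y,x)$. In either case, using (10) in the second,

$$\sum_um_ud(\mu_u,\theta_u)\ge Z_i(y,x)\wedge A-\xi_k.$$

*Step 4: the upper bound on $Z_i^k$.* Put

$$\Omega=\{\theta\in\Theta^*:F^i_\theta(y)>0\},\qquad\Omega_s=\{\theta\in\Theta^*:F^i_\theta(y)\ge s\}.$$

If $\Omega$ is empty, there is nothing to prove. Otherwise let $h(s)=\sup_{\theta\in\Omega}\mathrm{dist}(\theta,\Omega_s)$.

The bounded set $\Omega$ contains a finite $\epsilon$-net of itself, and that net lies in $\Omega_s$ for small $s$. Hence $h(s)\to0$ as $s\downarrow0$. By the Tarski–Seidenberg theorem, $h$ is semialgebraic near zero. A semialgebraic function that tends to zero at $0^+$ is $O(s^r)$ for some $r>0$ (Bochnak, Coste, and Roy 1998, Chapter 2). Thus $h(2\eta_k)\le k^{-\kappa}$ for some $\kappa>0$ and all large $k$.

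Given $\theta\in\Omega$, take a point of $\Omega_{2\eta_k}$ within distance $k^{-\kappa}$, and replace its coordinates on $\mathcal P$ by the means of $\mu$. The resulting $\theta'$ has $F^i_{\theta'}(y)\ge2\eta_k-O(\delta_k)\ge\eta_k$, and its divergences on $\mathcal P$ vanish. Apply (10) and take the infimum over $\theta\in\Omega$. □

The remaining proofs use a standard estimate. After $M$ uniform rollouts with empirical laws $\mu$, for $0<\epsilon\le1$,

$$P\big(\text{some reachable random }u\text{ is unvisited or has }W(\mu_u,\nu_u)>\epsilon\big)\le c_1Me^{-c_2M\epsilon^2}.\tag{11}$$

Indeed, each reachable node receives a constant fraction of the rollouts except with exponentially small probability. Now take a union bound over its sample size, using Hoeffding's inequality at chance nodes and the Dvoretzky–Kiefer–Wolfowitz inequality at reward nodes.

Empirical supports almost surely lie in the true supports. Outside the event in (11), reach probabilities that are zero therefore stay zero, and the laws at unreachable nodes are irrelevant. All empirical losses and reach probabilities are then within $O(\epsilon)$ of the truth.

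*Proof.* (Lemma 3) For (i), take $k$ so large that every positive true loss exceeds $\eta_k$. If an answer with $F^i>0$ passes the test, then $\theta^*$ is admissible in $Z_i^k$, and so

$$\sum_uN_ud(\hat\nu_u,\theta_u^*)\ge a_i(k+\sqrt k).$$

Lemma 1 with $M=3|\Pi|k^2$ bounds this probability. After a failed test, (11) with a small constant $\epsilon$ bounds the probability of a wrong answer by $O(k^2e^{-ck^2})$. This proves (i).

For (ii), we first consider pricing. Let $\mathcal S_k$ be the event that scouting has visited all reachable random nodes and estimated their laws within $\delta_k$. By (11), it has overwhelming probability. On $\mathcal S_k$, for large $k$, the plausible plans are exactly the optimal ones and the plausible answers are exactly the correct ones.

Identify a vector $x$ from Step 2 with its restriction to suboptimal plans. If this restriction is bounded by a fixed constant, then $(\tilde m(x),\tilde\nu)$ is $k$-close to it for large $k$. This is because optimal plans give weight of order $k$ to every node of $\mathcal P$ and no weight to other nodes.

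Fix a correct $y$, and let $L$ be the reciprocal of the least positive $a_i$. Constraints with $a_i=0$ hold automatically. Take a feasible allocation $x$ of cost at most $C(y)+\xi_k$, and round $(1+L\xi_k)x+\xi_k$ up to the grid. The result has $Z_i\ge a_i+\xi_k$ whenever $a_i>0$, so it is empirically feasible by Lemma 2. Hence $\tilde C(y)\le C(y)+O(\xi_k)$.

In particular, every empirical minimizer $\tilde x$ is bounded on suboptimal plans by a constant $B$. Lemma 2 gives $Z_i(y,\tilde x)\ge a_i-\xi_k$, so $(1+2L\xi_k)\tilde x$ is feasible in (4). It follows that $\tilde C(y)=C(y)+O(\xi_k)$. Since $\xi_k=o(\tau_k)$ and $\tau_k\to0$, on $\mathcal S_k$ we have, for large $k$,

$$y^k=y^\circ,\qquad\mathrm{cost}(x^k)=C_{\alpha,\beta}+O(\xi_k),\qquad Z_i(y^\circ,x^k)\ge a_i-\xi_k.\tag{12}$$

We turn to the test. With overwhelming probability, $\mathcal S_j$ holds for all $k^{1/3}\le j\le k$. Work on this event, and put $\bar x_\pi=T^k_\pi/k$ for suboptimal $\pi$. Earlier epochs contribute $O(k^{2/3})$ test rollouts. Hence $\bar x$ has entries in $[\xi_k,2B+1]$, and (12) gives $\mathrm{cost}(\bar x)=C_{\alpha,\beta}+o(1)$.

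For these $j$ we have $\xi_j\le2\xi_k$ and $\tau_j\ge\tau_k$. If $a_i>0$, superadditivity gives

$$Z_i(y^\circ,\bar x)\ge(1+\tau_k)(1-k^{-2/3})(a_i-2\xi_k)=a_i(1+\tau_k)-O(\xi_k).$$

The numbers $T^k_\pi$ depend only on scouting data. Given those data, the test rollouts are independent. Each optimal plan has at least $k^2/3$ of them, and each suboptimal plan has $O(k)$.

By Hoeffding's inequality, the weights $N/k$ satisfy the conditions of $k$-closeness to $\bar x$ with overwhelming probability. Every reachable random node then has at least $\sqrt k$ draws. The union bound used for (11) gives $W(\hat\nu_u,\nu_u)\le\delta_k$, again with overwhelming probability. Lemma 2 now yields

$$Z_i^k(y^\circ;N/k,\hat\nu)\ge a_i(1+\tau_k)-O(\xi_k)\ge a_i(1+k^{-1/2}),$$

so the test succeeds. □

*Proof.* (Theorem 4) The index $k$ is deterministic and $n=\Theta(e^k)$. Define the data of all levels of epoch $k$ independently of $U$, whether or not they are executed.

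Step 5 observations never affect the planner's choices. Given all other data, $\bar R_n$ is therefore an average of a fixed number $M_n$ of independent returns of $\pi_{(j_0-1)}$. Taking expectations in (5) gives

$$\mathbb E\widehat V_n=\mathbb EJ(\pi_{(j_0-1)})+\sum_{j=j_0}^k\mathbb E\big[J(\pi_{(j)})-J(\pi_{(j-1)})\big]=\mathbb EJ(\pi_{(k)}).$$

For $j\ge j_0$, the plan $\pi_{(j)}$ has empirical loss at most $e^{-j/4}$. By (11) with a small constant $\epsilon$, it is suboptimal with probability $O(\exp(-ce^j))$. Taking $j=k$ proves the bias bound.

Now let $\alpha\ge1$, and let $\varepsilon_k$ be the probability that the adopted plan is suboptimal. Lemma 3 gives $\varepsilon_k\le k^{O(1)}e^{-k-\sqrt k}$.

By (11) with $\epsilon$ a small multiple of $e^{-j/4}$, level $j$ discards an optimal plan with probability $O(\exp(-ce^{j/2}))$. Thus $P(Y_j\ne0)=O(\exp(-ce^{j/2}))$ for $j>j_0$, with an additional term $\varepsilon_k$ for $j=j_0$. The correction in (5) consequently has $L^2$ norm at most

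$$\sum_{j=j_0}^kb\,e^jP(Y_j\ne0)^{1/2}=O\big(k^3\varepsilon_k^{1/2}+\exp(-c'k^{3/2})\big)=o(n^{-1/2}).$$

It remains to treat $\bar R_n$. The ratio $n/M_n$ is bounded, because exploitation fills at least half of epoch $k$. With probability tending to one, epochs $\lceil k/2\rceil,\dots,k+1$ all adopt $\pi^\circ$ and execute no level. Then $M_n=n-O(e^{k/2})$.

By bounded convergence, $n$ times the expected conditional variance of $\bar R_n$ tends to $\sigma^2$. Its squared conditional bias contributes at most $nb^2\varepsilon_k\to0$. □

## References

Agarwal, A.; Hsu, D.; Kale, S.; Langford, J.; Li, L.; and Schapire, R. 2014. Taming the monster: A fast and simple algorithm for contextual bandits. In *ICML*.

Agrawal, S.; Koolen, W. M.; and Juneja, S. 2021. Optimal best-arm identification methods for tail-risk measures. In *NeurIPS*.

Audibert, J.-Y.; Munos, R.; and Szepesvári, C. 2009. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410(19):1876–1902.

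Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Bubeck, S.; Munos, R.; and Stoltz, G. 2011. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science* 412(19):1832–1852.

Chang, H. S. 2024. On the convergence rate of MCTS for the optimal value estimation in Markov decision processes. arXiv:2402.07063.

Chen, S.; Zhou, R.; Zhang, Z.; Fazel, M.; and Du, S. S. 2025. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521.

Coquelin, P.-A., and Munos, R. 2007. Bandit algorithms for tree search. In *UAI*.

Cover, T. M., and Ordentlich, E. 1996. Universal portfolios with side information. *IEEE Transactions on Information Theory* 42(2):348–363.

Degenne, R., and Koolen, W. M. 2019. Pure exploration with multiple correct answers. In *NeurIPS*.

Dong, K., and Ma, T. 2023. Asymptotic instance-optimal algorithms for interactive decision making. In *ICLR*. arXiv:2206.02326.

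Dou, Z.; Yang, Z.; Wang, Z.; and Du, S. S. 2021. Gap-dependent bounds for two-player Markov games. arXiv:2107.00685.

Feldman, Z., and Domshlak, C. 2014. Simple regret optimization in online planning for Markov decision processes. *Journal of Artificial Intelligence Research* 51:165–205.

Garivier, A., and Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. In *COLT*.

Graves, T. L., and Lai, T. L. 1997. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization* 35(3):715–743.

Honda, J., and Takemura, A. 2010. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*.

Kaufmann, E., and Koolen, W. M. 2017. Monte-Carlo tree search by best arm identification. In *NeurIPS*.

Kocsis, L., and Szepesvári, C. 2006. Bandit based Monte-Carlo planning. In *ECML*, 282–293.

Lai, T. L., and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6(1):4–22.

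Lattimore, T., and Szepesvári, C. 2017. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS*.

Lieck, R.; Ngo, V.; and Toussaint, M. 2017. Exploiting variance information in Monte-Carlo tree search. In *ICAPS Workshop on Heuristics and Search for Domain-independent Planning*.

Nameki, S.; Nakamura, A.; Komiyama, J.; and Tabata, K. 2026. An efficient algorithm for thresholding Monte Carlo tree search. arXiv:2601.22600.

Rhee, C.-H., and Glynn, P. W. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5):1026–1043.

Shah, D.; Xie, Q.; and Xu, Z. 2022. Nonasymptotic analysis of Monte Carlo tree search. *Operations Research* 70(6). arXiv:1902.05213.

Wagenmaker, A., and Foster, D. J. 2023. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. In *COLT*. arXiv:2304.12466.
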